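# Optimal Universal Approximation by Quantum Neural Networks with Replicas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many replicas of its input a sufficiently deep quantum neural network needs in order to approximate a general target function. We begin with pure inputs and then pass to density matrices of rank at most $r$ in dimension $d$. To approximate every $L$-Lipschitz target bounded by $1-\eta$ with small uniform error $\epsilon$, the necessary and sufficient number of replicas is, up to universal constants,

$$
\frac{drL}{\epsilon}+\frac{(drL/\epsilon)^2}{dr+\ln(1+\eta/\epsilon)} .
$$

For pure inputs we also find the optimal number at every integer order of smoothness, again uniformly in the dimension. Finally, we show that accurate approximation does not require the inputs to occupy at most half of the Hilbert space. Two replicas of an $n$-qubit wave function violate this condition, yet without an ancillary qubit they approximate every two-replica observable, with worst-case error $\Theta(2^{-n})$.

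---

Approximation theory tells us two things about classical neural networks: every continuous target can be approximated, and the regularity of the target fixes how large the network must be. For a quantum neural network (QNN) whose input is itself a quantum state, the output is linear in that state unless several replicas are supplied. The number of replicas therefore plays the role of the width.

Wu, Yao, Zhang and Zhai [1] showed that a deep QNN with one readout qubit expresses every bounded observable of its replicas, provided the inputs span at most half of the Hilbert space. They left open the treatment of more general targets and the corresponding universal approximation theorem. Later work introduced randomized circuits [2], characterized the observables reachable by channels [3], and studied the range of unbiased estimators of polynomial targets [4]. Universality for quantum inputs has been obtained by re-uploading [5], and error bounds are known for classical inputs [6]. For general Lipschitz targets, the best previous bound we know is $O(drL^2/\epsilon^2)$ replicas. It comes from performing tomography [7] and evaluating the target on the estimate. The matching lower bound for tomography [8] does not apply to a QNN, which has to produce only one number, and only on average.

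Here we determine the optimal number of replicas jointly in the dimension, the rank, the Lipschitz constant, the accuracy, and the margin $\eta$ between the labels and the ends of the readout range. Tomography turns out to be optimal when $\ln(1+\eta/\epsilon)=O(dr)$. Beyond that point a QNN does better, by an unbounded factor. We then treat smoother targets and decide when the ancillary qubit is needed.

The closest mathematical precedent is classical and one-dimensional. Vinayak, Kong, Valiant and Kakade [9] approximated Lipschitz functions on an interval by Bernstein polynomials with controlled coefficients, and obtained lower bounds for a related estimation problem by matching moments on a short interval. Our proofs build on both ideas. The main new work is to carry them out on quantum states without losing any factor that depends on $d$, $r$ or $\eta$.

**Results.** Let $d=2^n\ge2$, $1\le r\le d$ and $N=dr$. The inputs range over the set $\mathcal S_r$ of $n$-qubit density matrices of rank at most $r$, so $r=1$ is the setting of Ref. [1]. Distances are measured by $\Delta(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. An unmarked norm is the operator norm of an operator or the supremum norm of a function.

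A QNN with $m\ge1$ replicas and one ancillary qubit has the output

$$
\tilde y(\rho)=\mathrm{Tr}\big[\,U^\dagger MU\,\big(|{\uparrow}\rangle\langle{\uparrow}|\otimes\rho^{\otimes m}\big)\big],\tag{1}
$$

where $M$ is a Pauli operator on the readout qubit. As in Ref. [1], the depth is unrestricted, so $U$ is an arbitrary unitary. We use the result of that paper in the following form.

> **Dimension condition [1].** Let $\mathcal H$ have even dimension, and let $\mathcal H_0\subset\mathcal H$ have at most half that dimension. Every Hermitian $O$ on $\mathcal H_0$ with $\|O\|\le1$ is the compression to $\mathcal H_0$ of a Hermitian operator on $\mathcal H$ whose eigenvalues are $+1$ and $-1$ in equal numbers.

The outputs (1) are therefore exactly the functions $\mathrm{Tr}(O\rho^{\otimes m})$ with $O$ Hermitian and $\|O\|\le1$.

We first look at the simplest construction, for a continuous real function $F$ of pure states in $\mathbb C^N$. Write $|\psi^m\rangle=|\psi\rangle^{\otimes m}$, and define the angle between two states by $\cos\theta=|\langle\psi|\phi\rangle|$, so that $\Delta=\sin\theta$. For fixed $\psi$, the Haar probability measure $d\phi$ satisfies

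$$
\Pr(\sin\theta\le u)=u^{2N-2},\qquad \int\cos^{2a}\theta\,d\phi=\frac1{D_a},\qquad D_a=\prod_{j=1}^{N-1}\Big(1+\frac aj\Big),\tag{2}
$$

for $0\le u\le 1$ and real $a\ge0$. Also, $\Pi=D_m\int|\phi^m\rangle\langle\phi^m|\,d\phi$ is the projector onto the symmetric subspace. The standard covariant measurement [10] then gives the operator and the output

$$
T[F]=D_m\int F(\phi)\,|\phi^m\rangle\langle\phi^m|\,d\phi,\qquad
BF(\psi)=D_m\int F(\phi)\cos^{2m}\theta\,d\phi .
$$

Clearly $\|T[F]\|\le\|F\|$. The map $B$ averages against a probability kernel, under which

$$
\mathbb E_B\sin\theta\le\Big(1-\frac{D_m}{D_{m+1}}\Big)^{1/2}=\Big(\frac{N-1}{m+N}\Big)^{1/2}\le\sqrt{N/m}.\tag{3}
$$

An $L$-Lipschitz target is thus approximated within $L\sqrt{N/m}$, which is the rate of tomography.

*Correction Term.* To do better, we approximate the residual $(1-B)F$ by a polynomial and add an operator that expresses this polynomial exactly. The norm of the added operator must fit inside the margin.

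For the polynomial we use a Jackson kernel whose power grows with the dimension. The resulting estimate is the analogue of the Newman–Shapiro theorem on spheres [11]. For an integer $\ell\ge2$, let

$$
w(\theta)=\Big(\frac{\sin\ell\theta}{\ell\sin\theta}\Big)^{4N},\qquad Z=\int w\,d\phi,\qquad JF(\psi)=\frac1Z\int w(\theta)F(\phi)\,d\phi .
$$

The function $w$ is a polynomial of degree $k=2N(\ell-1)$ in $\cos^2\theta$. Hence $JF(\psi)=\langle\psi^k|A|\psi^k\rangle$ for some Hermitian $A$.

If $\sin\theta\le1/\ell$, then $\ell\theta\le\pi/2$ and $w\ge(2/\pi)^{4N}$. By (2), $Z\ge(2/\pi)^{4N}\ell^{2-2N}$. On the other hand,

$$
\int_{\sin\theta>3/\ell}w\sin\theta\,d\phi\le\int_{3/\ell}^\infty u\,(\ell u)^{-4N}(2N-2)u^{2N-3}du\le3^{-2N-1}\ell^{1-2N}\le \frac Z\ell,
$$

because $\pi^2/4<3$. Therefore

$$
\mathbb E_J\sin\theta\le4/\ell.\tag{4}
$$

The next lemma bounds the operator norm needed to express a polynomial when spare replicas are available.

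**Lemma 1.** Let $g(\psi)=\langle\psi^k|A|\psi^k\rangle$ with $A$ Hermitian, and let $m\ge2k$. The $m$-replica operator $Q=\Pi(A\otimes I)\Pi$ satisfies $\langle\psi^m|Q|\psi^m\rangle=g(\psi)$ and

$$
\|Q\|\le8^{N}e^{2k^2/m}\,\|g\| .
$$

*Proof.* The first assertion is immediate. Take two states at an angle $0<\theta<\pi/2$. After a choice of phases, there are orthonormal vectors $e_0,e_1$ with

$$
\phi=\cos\tfrac\theta2\,e_0+i\sin\tfrac\theta2\,e_1,\qquad\psi=\cos\tfrac\theta2\,e_0-i\sin\tfrac\theta2\,e_1 .
$$

Put $v(z)=e_0\cos z+e_1\sin z$ and $\gamma(z)=\langle v(\bar z)^k|A|v(z)^k\rangle$. This is a trigonometric polynomial of degree at most $2k$, bounded by $\|g\|$ on the real axis. The maximum principle, applied to $e^{2ikz}\gamma(z)$ as a polynomial in $e^{iz}$, gives $|\gamma(ia)|\le e^{2ka}\|g\|$ for $a>0$.

Choose $\tanh a=\tan(\theta/2)$. Then $v(ia)=\sqrt{\cosh2a}\,\phi$, $v(-ia)=\sqrt{\cosh2a}\,\psi$ and $\tanh2a=\sin\theta$. It follows that

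$$
|\langle\psi^k|A|\phi^k\rangle|\le\Big(\frac{e^{2a}}{\cosh2a}\Big)^k\|g\|=(1+\sin\theta)^k\|g\| .
$$

The map $\xi\mapsto\sqrt{D_m}\langle\phi^m|\xi\rangle$ is an isometry from the symmetric subspace into $L^2(d\phi)$. It carries $Q$ to the integral operator with kernel $D_m\langle\psi^m|Q|\phi^m\rangle$. The Schur test now gives

$$
\|Q\|\le\|g\|\,D_m\int\cos^{m-k}\theta\,(1+\sin\theta)^k\,d\phi .
$$

With $u=\sin\theta$, and using $m-k\ge m/2$, the integrand is at most

$$
e^{ku-mu^2/8}\cos^{m/4}\theta\le e^{2k^2/m}\cos^{m/4}\theta .
$$

The lemma follows from (2), since $D_m/D_{m/8}\le8^{N-1}$. ∎

We apply the lemma to $g=J(1-B)F$ and set $O=T[F]+Q$. The output of $O$ differs from $F$ by $(1-J)(1-B)F$. The kernel of $JB$ is unitarily invariant, so it depends only on $\theta$ and is symmetric. Taking transposes shows that $JB=BJ$. Thus, for $m\ge2k$,

$$
\|F-\tilde y\|\le2\|(1-J)F\|,\qquad\|O\|\le\|F\|+8^Ne^{2k^2/m}\|(1-B)F\| .\tag{5}
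$$

We record one choice of parameters, which will be used twice. Given $t\ge1$ and $\lambda\ge0$, let

$$
K=Nt,\qquad\Lambda=N+\lambda,\qquad\ell=\lceil13t\rceil,\qquad m\ge10^4\,(K+K^2/\Lambda).\tag{6}
$$

Then $k\le26K\le m/2$, and

$$
\sqrt{N/m}\le\frac1{35t}\quad\text{if }\lambda\le7N,\qquad\qquad
8^Ne^{2k^2/m}\sqrt{N/m}\le\frac{e^\lambda}{100t}\quad\text{if }\lambda>7N.\tag{7}
$$

The first bound holds because $m\ge1250Nt^2$ in that case. For the second, multiply the estimates

$$
8^N\le e^{0.26\Lambda},\qquad e^{2k^2/m}\le e^{0.14\Lambda},\qquad100t\sqrt{N/m}\le\sqrt\Lambda\le e^{0.25\Lambda},
$$

and use $\lambda>7\Lambda/8$.

*Lesson.* A margin in the labels can be exchanged for replicas. The general statement below says that the construction above makes this exchange optimally, for inputs of every rank.

**Theorem 1.** Let $L>0$, $0\le\eta<1$ and $0<\epsilon\le\min\{L/1200,\,(1-\eta)/2\}$. Consider all targets $f:\mathcal S_r\to\mathbb R$ with $\|f\|\le1-\eta$ and $|f(\rho)-f(\sigma)|\le L\,\Delta(\rho,\sigma)$. Put

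$$
K=\frac{drL}{\epsilon},\qquad\Lambda=dr+\ln\Big(1+\frac\eta\epsilon\Big).
$$

(i) If $m\ge10^4(K+K^2/\Lambda)$, then every such target has an $m$-replica QNN with $\|f-\tilde y\|\le\epsilon$.

(ii) If $m\le10^{-10}(K+K^2/\Lambda)$, then some such target has no $m$-replica QNN with $\|f-\tilde y\|\le\epsilon$.

*Proof of (i).* Define $F(\psi)=f(\mathrm{Tr}_2|\psi\rangle\langle\psi|)$ on $\mathbb C^d\otimes\mathbb C^r=\mathbb C^N$. The partial trace does not increase $\Delta$, so $F$ is $L$-Lipschitz. Use (6) with $t=L/\epsilon$ and $\lambda=\ln(1+\eta/\epsilon)$.

If $\lambda\le7N$, take $O=T[F]$. Its error is at most $\epsilon$ by (3) and (7).

If $\lambda>7N$, take $O=T[F]+Q$. By (4) and (5), its error is at most $8L/\ell\le\epsilon$. In this case $\eta>\epsilon$, so (3), (5) and (7) give

$$
\|O\|\le1-\eta+\frac{Le^\lambda}{100t}=1-\eta+\frac{\epsilon+\eta}{100}\le1 .
$$

It remains to remove the purifying systems. We use the symmetry argument of Chen, Wang and Zhang [12]; see also Ref. [13]. Average $O$ under conjugation by $(I\otimes V)^{\otimes m}$ with $V\in U(r)$. Since $F$ is invariant under $I\otimes V$, this increases neither the norm nor the error. By Schur–Weyl duality,

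$$
(\mathbb C^d)^{\otimes m}=\bigoplus_\nu V^d_\nu\otimes[\nu],\qquad
\mathrm{Sym}^m(\mathbb C^d\otimes\mathbb C^r)=\bigoplus_{\nu\text{ with at most }r\text{ rows}}V^d_\nu\otimes V^r_\nu\otimes\Omega_\nu .
$$

Here $V_\nu$ and $[\nu]$ are the irreducible representations of the unitary and symmetric groups, and $\Omega_\nu$ is the invariant line in $[\nu]\otimes[\nu]$. By Schur's lemma, the averaged operator is $\bigoplus O_\nu\otimes I$, with $O_\nu$ acting on $V_\nu^d$.

Define $O'=\bigoplus O_\nu\otimes I_{[\nu]}$ on $(\mathbb C^d)^{\otimes m}$, taking the remaining blocks to be zero. Then $\|O'\|\le1$, and $O'\otimes I$ restricts to the averaged operator on the symmetric subspace. Every $\rho\in\mathcal S_r$ has a purification in $\mathbb C^N$, so $|\mathrm{Tr}(O'\rho^{\otimes m})-f(\rho)|\le\epsilon$. ∎

*Obstruction.* For part (ii), we show that on a small region every output is close to a weighted polynomial of low degree. The region nevertheless contains more well-separated states than such a polynomial has coefficients.

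**Lemma 2.** Let $\eta\ge0$, $\epsilon>0$, $\Lambda=N+\ln(1+\eta/\epsilon)$ and $\mu=\min\{m,\Lambda\}$. Suppose that

$$
0<\tau\le1/300,\qquad N/\tau>10^4\sqrt{m\mu}.\tag{8}
$$

Then there are disjoint nonempty finite sets $\mathcal A_+,\mathcal A_-\subset\mathcal S_r$, with all points of their union at mutual distance at least $\tau$, that have the following property. If $h:\mathcal S_r\to[0,4\epsilon]$ equals $4\epsilon$ on $\mathcal A_+$ and $0$ on $\mathcal A_-$, then no $m$-replica output is uniformly within $\epsilon$ of $f=1-\eta-h$.

*Proof.* We first choose the states. Let $q=\min\{r,d/2\}$, and consider $(d/2)\times q$ matrices $X$. They have $p=dq/2\ge N/4$ entries. Write $|X|^2=\mathrm{Tr}(X^\dagger X)/q$, and define a $d\times q$ matrix and a state by

$$
\Psi_X=\frac1{\sqrt q}\begin{pmatrix}I_q\\0\\X\end{pmatrix},\qquad
\rho_X=a_X\Psi_X\Psi_X^\dagger\in\mathcal S_r,\qquad a_X=\frac1{1+|X|^2}.
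$$

Let $|X|,|Y|\le1$ and $\Delta=\Delta(\rho_X,\rho_Y)$. The top-left and bottom-left blocks of $\rho_X-\rho_Y$ give $|a_X-a_Y|\le2\Delta$ and $\|a_XX-a_YY\|_1\le2q\Delta$. Since $a_X\ge1/2$ and $\|Y\|_1\le q$,

$$
\|X-Y\|_1\le8q\,\Delta(\rho_X,\rho_Y).\tag{9}
$$

Next we count separated real matrices, using two standard facts [14]. Urysohn's inequality says that a convex body $\mathcal K\subset\mathbb R^p$ has at most the volume of the Euclidean ball of radius $\mathbb E\sup_{X\in\mathcal K}\langle X,\Gamma\rangle/\mathbb E\|\Gamma\|_2$, where $\Gamma$ is standard Gaussian. A standard Gaussian $(d/2)\times q$ matrix satisfies $\mathbb E\|\Gamma\|\le\sqrt{d/2}+\sqrt q$.

Take $\mathcal K=\{\|X\|_1\le q\}$. Since $\mathbb E\|\Gamma\|_2\ge\sqrt{2p/\pi}$, the radius is at most $\sqrt{2\pi q}<3\sqrt q$. So $\mathcal K$ has at most the volume of $\{|X|\le3\}$.

Put $R=\sqrt{\mu/m}\le1$. Choose a maximal family of real matrices with $|X_i|\le R$ and $\|X_i-X_j\|_1\ge8q\tau$ for $i\ne j$. The sets $X_i+8\tau\mathcal K$ cover $\{|X|\le R\}$, so the family has at least $(R/24\tau)^p$ members. By (9), the states $\rho_i=\rho_{X_i}$ are $\tau$-separated.

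Let $\kappa=\min\{2m,\lceil8\Lambda\rceil\}\le9\mu$. Condition (8) gives $RN/\tau>10^4\mu$. It also gives $RN/\tau\ge300N$, because either $R=1$ or $\mu=\Lambda\ge N$. Averaging the two bounds yields $RN/\tau>48e(N+36\mu)$, and hence

$$
\Big(\frac R{24\tau}\Big)^p>\Big[2e\Big(1+\frac\kappa p\Big)\Big]^p\ge\binom{\kappa+p}{p}+1 .
$$

The binomial coefficient is the dimension of the space of polynomials of degree at most $\kappa$ on $\mathbb R^p$. There are therefore real weights with $\sum_i|c_i|=1$ such that

$$
\sum_ic_i=0,\qquad\sum_ic_i\,a_{X_i}^m\,\varphi(X_i)=0\quad\text{whenever }\deg\varphi\le\kappa.\tag{10}
$$

Let $\mathcal A_+$ and $\mathcal A_-$ consist of the states with positive and negative weight, respectively.

Suppose now that $\tilde y=\mathrm{Tr}(O\rho^{\otimes m})$, with $\|O\|\le 1$, is within $\epsilon$ of $f$. The operator $P=I-O$ is positive semidefinite. Since $e^N>5$, it satisfies

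$$
\mathrm{Tr}(P\rho^{\otimes m})\le\eta+5\epsilon\le\epsilon e^\Lambda\qquad(\rho\in\mathcal S_r).
$$

Consider the polynomial $\Phi(X)=\mathrm{Tr}[P(\Psi_X\Psi_X^{\mathsf T})^{\otimes m}]$, of degree at most $2m$. For complex $X$ we have $\Psi_X^{\mathsf T}=\Psi_{\bar X}^\dagger$. The Cauchy–Schwarz inequality for $P$, together with the last bound at $\rho_X$ and $\rho_{\bar X}$, gives

$$
|\Phi(X)|\le\epsilon e^\Lambda(1+|X|^2)^m .
$$

For real $X$ with $|X|\le R$, apply Cauchy's estimate to $z\mapsto\Phi(zX)$ on $|z|=2$. It bounds the homogeneous part of degree $j$ by $2^{-j}\epsilon e^{5\Lambda}$. The parts of degree above $\kappa$ vanish if $\kappa=2m$. Otherwise their sum has absolute value at most $2^{-8\Lambda}e^{5\Lambda}\epsilon<\epsilon/2$, since $\Lambda\ge2$.

Because $1-\tilde y(\rho_i)=a_{X_i}^m\Phi(X_i)$, Eq. (10) now gives

$$
\Big|\sum_ic_i\big(1-\tilde y(\rho_i)\big)\Big|\le\frac\epsilon2,\qquad\text{whereas}\qquad\sum_ic_i\big(1-f(\rho_i)\big)=2\epsilon .
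$$

The two sums can differ by at most $\epsilon$, which is a contradiction. ∎

*Proof of Theorem 1(ii).* Set $\tau=4\epsilon/L\le1/300$. If (8) failed, we would have $K\le4\cdot10^4\sqrt{m\mu}$. This implies $K\le4\cdot10^4m$ and $K^2/\Lambda\le1.6\cdot10^9m$, contrary to the hypothesis. So Lemma 2 applies, and we take

$$
h(\rho)=\max\{0,\;4\epsilon-L\,\Delta(\rho,\mathcal A_+)\}.
$$

The target $1-\eta-h$ is $L$-Lipschitz. Its absolute value is at most $1-\eta$ because $4\epsilon\le2(1-\eta)$. ∎

Three cases illustrate the theorem.

- When $\ln(1+\eta/\epsilon)=O(dr)$, the replica number is $\Theta(drL^2/\epsilon^2)$. Getting a single expectation value right is then as costly, in the worst case, as reconstructing the whole state.
- For fixed $d$, $r$ and $L$, the optimal error is $\Theta(m^{-1/2})$ when $\eta=0$, and $\Theta((m\ln m)^{-1/2})$ for any fixed $\eta>0$.
- Suppose the labels lie in $[-1,1]$ and the output is multiplied by a classical gain $G\ge1$. Applying the theorem to $f/G$ gives the same formula with $\Lambda=dr+\ln(1+(G-1)/\epsilon)$. No gain brings the replica number below order $drL/\epsilon$.

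*Smooth Targets.* We now take $r=1$ and fix an integer $s\ge1$. Call a $C^s$ function of pure states *$s$-smooth* if $\|f\|\le1/2$ and

$$
\big|\partial_{x_1}\cdots\partial_{x_j}f(e^{-ix_1H_1}\cdots e^{-ix_jH_j}\psi)\big|\le1\qquad(1\le j\le s)\tag{11}
$$

for all states $\psi$, real $x_i$, and Hermitian $H_i$ with $\|H_i\|\le1$. Physically, the response functions of the target are bounded up to order $s$.

**Theorem 2.** There is $\epsilon_s>0$ such that, for all $d$ and all $0<\epsilon\le\epsilon_s$, the least number of replicas with which every $s$-smooth target can be approximated uniformly within $\epsilon$ is

$$
\Theta\!\left(\frac{d^2\,\epsilon^{-2/s}}{d+\ln(1/\epsilon)}\right),
$$

with constants depending only on $s$.

*Proof.* Let $E$ be either $B$ or $J$, and let $\beta_E$ be the mean of $\theta$ under its kernel. By (3) and (4), $\beta_B\le\frac\pi2\sqrt{d/m}$ and $\beta_J\le2\pi/\ell$. We claim that

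$$
\|(1-E)^jf\|\le\beta_E^{\,j}\qquad(1\le j\le s).\tag{12}
$$

The argument adapts the iterated bootstrap analysis of Koltchinskii and Zhilova [15]. Fix $\psi$, and draw $\phi$ from the kernel centered at $\psi$. Let $W=e^{-i\theta H}$, with $\|H\|=1$, be the planar rotation taking $\psi$ to $\phi$ up to a phase. Invariance of the kernel gives $Eg(V\psi)=\mathbb E\,g(VW\psi)$ for every unitary $V$ and continuous $g$.

Take independent copies $W_1,\dots,W_j$ of $W$. Then $(E-1)^jf(\psi)$ is the expectation of the alternating sum of $f(W_1^{b_1}\cdots W_j^{b_j}\psi)$ over $b\in\{0,1\}^j$. That sum is the integral of the derivative in (11) over the box $\prod_i[0,\theta_i]$. Independence gives (12).

For the upper bound, use (6) with $t=\epsilon^{-1/s}$ and $\lambda=\ln t$. The required $m$ has the stated order, because $\Lambda\le K$ and $\Lambda\ge(d+\ln(1/\epsilon))/s$.

If $\lambda\le7d$, then $\beta_B\le1/(20t)$ by (7). Take $O=T\big[\sum_{j=0}^{s-1}(1-B)^jf\big]$. By (12), its norm is below $1$, and its error is $\|(1-B)^sf\|\le\epsilon$.

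If $\lambda>7d$, take $O=T[f]+Q$. By (5), (7) and (12), its norm is at most $\frac12+\frac\pi{200}$, and its error is at most $2(2\pi/\ell)^s\le\epsilon$.

For the lower bound, fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1/5,\infty)$. Given $\tau$-separated sets as in Lemma 2, put

$$
h(\psi)=4\epsilon\sum_{\phi\in\mathcal A_+}\chi\big(u_\phi(\psi)/\tau^2\big),\qquad u_\phi(\psi)=\langle\psi|\big(I-|\phi\rangle\langle\phi|\big)|\psi\rangle .
$$

The terms have disjoint supports, and $h$ takes the required values on $\mathcal A_\pm$. A first derivative of $u_\phi$ of the type (11) is bounded by $2\sqrt{u_\phi}$, and one of order $j$ is bounded by $2^j$. On the support of each term, the derivatives of order $j$ of $u_\phi/\tau^2$ are therefore bounded by $(2/\tau)^j$. By the chain rule, the derivatives of $h$ of orders $1$ to $s$ are bounded by $C_s\epsilon\tau^{-s}$, where $C_s$ depends only on $s$.

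Choose $\tau=(C_s\epsilon)^{1/s}$, and take $\epsilon_s\le1/4$ small enough that $\tau\le1/300$. Then $\frac12-h$ is $s$-smooth. If all $s$-smooth targets can be approximated, Lemma 2 with $\eta=1/2$ forces

$$
d/\tau\le10^4\sqrt{m\,(d+\ln(1/\epsilon))},
$$

which is the claimed lower bound. ∎

*Ancillary Qubit.* Our lower bounds use only $\|O\|\le1$, so they hold for any number of ancillary qubits. We finally ask when even one can be omitted.

**Theorem 3.** (i) If $r<d$, Theorem 1 holds without the ancillary qubit. If $r=d$, its part (i) fails without the ancillary qubit, for every $m$.

(ii) Every target $\langle\psi^2|O|\psi^2\rangle$ on pure states, with $O$ Hermitian and $\|O\|\le1$, is approximated uniformly within $416/(d+1)$ by a QNN with two replicas and no ancillary qubit. For $O=I$, every such QNN has error at least $2/(d+1)$.

*Proof of (i).* All inputs $\rho^{\otimes m}$ are supported on the blocks $V^d_\nu\otimes[\nu]$ with at most $r$ rows. By Schensted's theorem [16], the total dimension of these blocks, divided by $d^m$, is the probability that a uniform word of length $m$ over $d$ letters has no strictly decreasing subsequence of length $r+1$.

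For $r<d$, split the alphabet into $r+1$ intervals, each containing a fraction at least $1/(2r+2)$ of the letters. The mean waiting time to see a letter from each interval in decreasing order is at most $2(r+1)^2$. By Markov's inequality, the dimension condition holds once $m\ge4(r+1)^2$. This is implied by the hypothesis of Theorem 1(i), since $4(r+1)^2\le8N$.

For $r=d$, the trace obstruction discussed in Ref. [3] applies. The output at $\rho=I/d$ is $\mathrm{Tr}M/d^m=0$, so the constant target $1-\eta$ is missed.

*Proof of (ii).* We may regard $O$ as acting on the symmetric subspace, which has dimension $D=d(d+1)/2$. The idea is to give up $d$ directions that product states hardly see. A random subspace provides them, as in Ref. [17].

Let $\Pi'$ be a Haar-random projector of rank $d$ in the symmetric subspace. For a fixed vector $\xi$ of norm at most one and $b>1$, the projection bound of Ref. [18], in real dimensions $2d$ and $2D$, reads

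$$
\Pr\big(\|\Pi'\xi\|^2\ge bd/D\big)\le(be^{1-b})^d .
$$

Take $b=13$, and take a $1/4$-net of the unit sphere of $\mathbb C^d$ with at most $9^{2d}$ points. Apply the bound to $\Pi(x\otimes x')$ and $O\Pi(x\otimes x')$ for all pairs of net points. The total failure probability is at most $2(13\cdot9^4e^{-12})^d<1$. The norm of a bilinear map is at most twice its maximum on such pairs. Hence some $\Pi'$ satisfies

$$
\|\Pi'\psi^2\|^2\le\frac{104}{d+1},\qquad\|\Pi'O\psi^2\|^2\le\frac{104}{d+1}\qquad\text{for all }\psi .
$$

The orthogonal complement of the range of $\Pi'$ in $\mathbb C^d\otimes\mathbb C^d$ has dimension $d^2-d$, and its symmetric part has exactly half that dimension. Apply the dimension condition there to $(I-\Pi')O(I-\Pi')$. On the range of $\Pi'$, choose any Hermitian operator with eigenvalues $\pm1$ in equal numbers. The direct sum is of the form $U^\dagger MU$, and its error at $\psi$ is at most

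$$
2\|\Pi'\psi^2\|\,\|\Pi'O\psi^2\|+2\|\Pi'\psi^2\|^2\le\frac{416}{d+1}.
$$

Conversely, the $-1$ eigenspace of any $U^\dagger MU$ meets the symmetric subspace in dimension at least $D-d^2/2=d/2$. The Haar average of $1-\tilde y$ is therefore at least $d/D=2/(d+1)$. ∎

Ref. [1] found numerically, for $n=2$, that an ancillary qubit lowers the loss when the Loschmidt echo or the subsystem purity is learned from two replicas. Part (ii) shows that this advantage in expressivity vanishes exponentially in $n$, although the dimension condition fails for every $n$.

**Conclusion and Outlook.** We have extended the expressivity theorem of Ref. [1] from observables to all Lipschitz targets on pure or mixed inputs, and to smooth targets on pure inputs, with matching upper and lower bounds on the number of replicas. The half-dimension condition guarantees exact representation, but accurate approximation is possible without it.

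The results also guide the choice of architecture when only the regularity of the target is known. At moderate accuracy, a Lipschitz target may require as many replicas as tomography. At high accuracy, the labels should be scaled away from $\pm1$. At the replica numbers of Theorem 1(i), the ancillary qubit is needed only if the inputs can have full rank.

Several questions remain. Our constants are not optimized, and their sharp values are unknown. We have counted replicas while allowing arbitrary depth and exact expectation values, so the trade-off with gates and measurement shots is open. It would also be useful to extend Theorem 2 to mixed inputs, and to find physical families of inputs for which $dr$ is replaced by a polynomial in $n$.

---

[1] Y. Wu, J. Yao, P. Zhang, and H. Zhai, Expressivity of quantum neural networks, Phys. Rev. Research **3**, L032049 (2021), arXiv:2101.04273.

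[2] Y. Wu, J. Yao, P. Zhang, and X. Li, Randomness-enhanced expressivity of quantum neural networks, Phys. Rev. Lett. **132**, 010602 (2024).

[3] I. Bashir, Y. Wang, M. Huang, K. Li, and Q. Qin, Observable-level expressivity in fixed-readout quantum neural networks, arXiv:2611.30175.

[4] S.-Y. Chen, C. Zheng, K. Wang, and M.-C. Chen, Pauli-resolved virtual distillation, arXiv:2609.24132.

[5] H. Cha, D. K. Park, and J. Lee, Re-uploading quantum data: a universal function approximator for quantum inputs, arXiv:2509.18530.

[6] L. Gonon and A. Jacquier, Universal approximation theorem and error bounds for quantum neural networks and quantum reservoirs, arXiv:2307.12904.

[7] R. O'Donnell and J. Wright, Efficient quantum tomography, STOC (2016).

[8] T. Scharnhorst, J. Spilecki, and J. Wright, Optimal lower bounds for quantum state tomography, arXiv:2510.07699.

[9] R. K. Vinayak, W. Kong, G. Valiant, and S. M. Kakade, Maximum likelihood estimation for learning populations of parameters, arXiv:1902.04553.

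[10] M. Hayashi, Asymptotic estimation theory for a finite-dimensional pure state model, J. Phys. A **31**, 4633 (1998).

[11] D. J. Newman and H. S. Shapiro, Jackson's theorem in higher dimensions, in *On Approximation Theory* (Birkhäuser, 1964).

[12] K. Chen, Q. Wang, and Z. Zhang, Local test for unitarily invariant properties of bipartite quantum states, arXiv:2404.04599.

[13] A. Pelecanos, J. Spilecki, E. Tang, and J. Wright, Mixed state tomography reduces to pure state tomography, arXiv:2511.15806.

[14] G. Aubrun and S. J. Szarek, *Alice and Bob Meet Banach* (American Mathematical Society, 2017).

[15] V. Koltchinskii and M. Zhilova, Efficient estimation of smooth functionals in Gaussian shift models, arXiv:1810.02767.

[16] C. Schensted, Longest increasing and decreasing subsequences, Canad. J. Math. **13**, 179 (1961).

[17] P. Hayden, D. W. Leung, and A. Winter, Aspects of generic entanglement, Commun. Math. Phys. **265**, 95 (2006).

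[18] S. Dasgupta and A. Gupta, An elementary proof of a theorem of Johnson and Lindenstrauss, Random Struct. Algorithms **22**, 60 (2003), Lemma 2.2.
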